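# How the pairing of constraints affects the convergence rate of a parallel algorithm for variational inequalities over split monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian's algorithm solves a strongly monotone variational inequality over the solution set of a multiple-set split monotone inclusion problem. It pairs each constraint in the domain space with one in the range space. The solution does not depend on this pairing, and we determine how much the exponent of the convergence rate can. Assume that the linear operators are surjective, the resolvent parameters are bounded, the steepest-descent steps $\beta_n$ decrease slowly enough, and the inertial terms are $O(\beta_n^2)$. If one pairing has error $O(\beta_n^\nu)$ with $0<\nu\le1$, then every pairing has error $O(\beta_n^{\nu/(4-2\nu)})$. The exponent improves to $\nu/2$ if the constraint operators are all subdifferentials or all affine. If they are both, every exponent below $1/2$ is preserved. Examples in $\ell^2$ show that neither these exponents nor the threshold $1/2$ can be increased. Without surjectivity no fixed positive exponent is guaranteed, even in $\mathbb R^3$. We also give an application to the objective values in bilevel programming.

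*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 47J25, 90C25.

*Keywords.* Split monotone variational inclusion, bilevel programming, convergence rate, converse theorem.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $B$ be maximal monotone. Many optimization and equilibrium problems take the form

$$\text{find } x\in\mathcal H \text{ with } 0\in(A+B)x. \tag{1}$$

When $B$ is the normal cone of a closed convex set $C$, this is a variational inequality, whose solution set we denote by $VI(C,A)$. Tseng's method [19] solves (1) with two evaluations of $A$ and one resolvent of $B$ per step. Gibali and Thong [10] studied a version that needs no Lipschitz constant.

In a split problem, further constraints are imposed on linear images of the unknown. Examples are the multiple-set split feasibility problem [5], the split variational inequality problem [6] and the split monotone variational inclusion problem [14]. López et al. [13] introduced a step size for split feasibility that does not involve the operator norm.

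Eslamian [8] combined these devices with inertia and Yamada's hybrid steepest-descent method [20] to solve the bilevel problem

$$\text{find } x^*\in VI(\Omega,F),\qquad \Omega=\bigcap_{i=1}^m(A_i+B_i)^{-1}(0)\ \cap\ \bigcap_{j=1}^mT_j^{-1}(G_j^{-1}0). \tag{2}$$

Throughout, $\mathcal K$ is a second real Hilbert space and the $T_j:\mathcal H\to\mathcal K$ are nonzero bounded linear operators. The $B_i$ and $G_j$ are maximal monotone, the $A_i$ are monotone and Lipschitz continuous, and $\Omega\ne\emptyset$. The operator $F$ is $l$-Lipschitz continuous and $\delta$-strongly monotone.

The algorithm of [8] averages $m$ blocks. Block $i$ takes a step for $(T_i,G_i)$ and then a step for $A_i+B_i$. Nothing in (2) links these two constraints, so block $i$ could equally well use $(T_{\pi(i)},G_{\pi(i)})$ for any permutation $\pi$. We call $\pi$ a *pairing*. All $m!$ pairings lead to the same point, and we ask: **if one pairing converges quickly, how slowly can another converge?**

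Suppose that the $T_j$ are surjective, that the parameters satisfy conditions (i)–(iv) of Section 3, and that one pairing has error $O(\beta_n^\nu)$, where $0<\nu\le1$. We show that the exponent guaranteed for all pairings is the number $\hat\nu$ in Table 1. In the lower right case with $\nu\ge1/2$, this means that every exponent below $1/2$ is guaranteed. No entry can be increased, for any $\nu$.

| Operators $A_i+B_i$ and $G_j$ | Arbitrary graphs | Affine graphs |
|---|---|---|
| Monotone | $\nu/(4-2\nu)$ | $\nu/2$ |
| Subdifferentials | $\nu/2$ | $\min\{\nu,1/2\}$ |

*Table 1. The exponent $\hat\nu$.*

For instance, exchanging two labels can turn the exponent $1/2$ into $1/6$, but into nothing smaller.

The paper [8] proves convergence without a rate. Its blocks are strings of length two in the sense of [4]. The effect of ordering has been studied for linear methods, such as coordinate descent on quadratics [18]. Polynomial rates for cyclic projections onto subspaces appear in [1, 16]. Barros et al. [2] obtain rates for Halpern iterations with projection-type operators under a Hölder error bound. We assume no error bound. Instead, we show that a rate achieved by a single run forces an inequality on the problem, and that this inequality controls every other run.

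The inequality is a variational source condition of the kind introduced in [11], and the strategy is that of the converse theorems for linear regularization [9, 15]. The threshold $1/2$ has a linear precedent in Kato's theorem [12] that a regularly accretive operator and its real part have the same fractional domains below order $1/2$. Our iteration is nonlinear and its steps depend on the trajectory, so spectral arguments are unavailable. We know of no earlier comparison of pairings, or converse theorem, for this algorithm.

## 2. Preliminaries

We write $J_s^M=(I+sM)^{-1}$ for the resolvent, $P_C$ for the metric projection and $N_C$ for the normal cone. The letters $c$ and $C$, used as numbers, denote positive constants that may change from line to line.

**Definition 2.1.** Problem (2) is *potential* if each $A_i+B_i$ and each $G_j$ is the subdifferential of a proper lower semicontinuous convex function. It is *affine* if the graph of each of these operators is an affine subspace. Neither condition restricts $F$.

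**Definition 2.2.** For a monotone operator $M$ with $0\in M0$, put

$$E_M(p)=\inf\{\|p-u\|^2+\|h\|^2+\langle h,u\rangle:\ h\in Mu\}.$$

All three terms are nonnegative, and $E_M(p)\le\|p\|^2$. If the graph of $M$ is a linear subspace, then $E_M(sp)=s^2E_M(p)$ for all $s\in\mathbb R$.

**Lemma 2.3.** *Let $M$ be as in Definition 2.2. For $h\in Mu$ and every $p$,*

$$\langle h,p\rangle\le\|h\|^2+\langle h,u\rangle+E_M(p)+\|u\|E_M(p)^{1/2}.$$

*If $M$ is the subdifferential of a proper convex function, the last term can be omitted.*

*Proof.* Let $h'\in Mu'$. We have $\langle h,p-u'\rangle\le\|h\|^2+\|p-u'\|^2$, and monotonicity gives

$$\langle h,u'\rangle\le\langle h,u\rangle+\langle h',u'\rangle+\|h'\|\|u\|.$$

Add these inequalities and let $(u',h')$ run through a minimizing sequence for $E_M(p)$. If $M=\partial f$, then $0$ minimizes $f$, and we use instead

$$\langle h,u'-u\rangle\le f(u')-f(u)\le f(u')-f(0)\le\langle h',u'\rangle.\qquad\square$$

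The next two lemmas are versions of results of Chung [7] and of Berens and Lorentz [3].

**Lemma 2.4.** *Let $\beta_n\downarrow0$ be positive, with $\limsup(1/\beta_{n+1}-1/\beta_n)<b$, and let $0<\mu\le1$. If $e_n\ge0$ and $e_{n+1}\le(1-b\beta_n)e_n+C\beta_n^{1+\mu}$ for large $n$, then $e_n=O(\beta_n^\mu)$.*

*Proof.* Choose $b'$ strictly between the limit superior and $b$. For large $n$ we have $\beta_{n+1}^\mu\ge(1-b'\beta_n)\beta_n^\mu$ and $b\beta_n<1$. The bound $e_n\le K\beta_n^\mu$ then passes from $n$ to $n+1$ whenever $K(b-b')\ge C$. $\square$

**Lemma 2.5.** *Let $0<\mu<1$, and let $\psi:(0,\infty)\to[0,\infty)$ be bounded. Suppose that*

$$\psi(t)\le C\big(Kt^\mu+\psi(Kt)/K\big)\qquad(K\ge1,\ 0<t\le t_0).$$

*Then $\psi(t)=O(t^\mu)$.*

*Proof.* Fix $K>1$ with $CK^{\mu-1}\le1/2$. The function $R(t)=\psi(t)/t^\mu$ is bounded on $(t_0,\infty)$ and satisfies $R(t)\le CK+R(Kt)/2$ on $(0,t_0]$. Iterate this inequality until the argument exceeds $t_0$. $\square$

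## 3. The algorithm and its convergence

For a pairing $\pi$ and starting points $x_0,x_1$, the algorithm of [8] reads

$$
\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
r_{n,j}=(I-J^{G_j}_{s_{n,j}})T_jw_n,\\
z_{n,i}=w_n-\tau_{n,j}T_j^*r_{n,j},\qquad j=\pi(i),\\
u_{n,i}=J^{B_i}_{\lambda_{n,i}}(z_{n,i}-\lambda_{n,i}A_iz_{n,i}),\\
v_{n,i}=u_{n,i}+\lambda_{n,i}(A_iz_{n,i}-A_iu_{n,i}),\\
y_n=\sum_{i=1}^ma_iv_{n,i},\\
x_{n+1}=y_n-\beta_nFy_n.
\end{cases}\tag{3}
$$

The step sizes are

$$\tau_{n,j}=\frac{\rho_{n,j}\|r_{n,j}\|^2}{\|T_j^*r_{n,j}\|^2},\qquad
\lambda_{n+1,i}=\min\Big\{\lambda_{n,i},\ \frac{\gamma_i\|z_{n,i}-u_{n,i}\|}{\|A_iz_{n,i}-A_iu_{n,i}\|}\Big\}.\tag{4}$$

If a denominator vanishes, one takes $\tau_{n,j}=0$ or $\lambda_{n+1,i}=\lambda_{n,i}$, respectively. We assume:

- (i) $a_i>0$, $\sum_ia_i=1$, $\gamma_i\in(0,1)$ and $\lambda_{1,i}>0$;
- (ii) the $\rho_{n,j}$ lie in a compact subset of $(0,2)$, and the $s_{n,j}$ in a compact subset of $(0,\infty)$;
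- (iii) $\beta_n\in(0,1)$, $\beta_n\downarrow0$ and $\limsup(1/\beta_{n+1}-1/\beta_n)<2\delta$;
- (iv) $\{\alpha_n\}$ is nonnegative and bounded, and $\alpha_n\|x_n-x_{n-1}\|=O(\beta_n^2)$.

Condition (iii) allows $\beta_n=(n+1)^{-\theta}$ with $0<\theta<1$, and $\beta_n=1/(n+1)$ if $\delta>1/2$. Conditions (i)–(iv) imply the hypotheses of [8, Theorem 3.1]. By that theorem, the sequence $\{x_n^\pi\}$ generated by (3) converges strongly to the unique solution $x^*$ of (2), for every $\pi$.

**Theorem 3.1.** *Assume (i)–(iv). Let $\pi$ be a pairing whose steps $\tau_{n,j}$ are bounded, as is always the case if the $T_j$ are surjective. Suppose that $\|x_n^\pi-x^*\|=O(\beta_n^\nu)$ for some $\nu\in(0,1]$. Then, for every pairing $\pi'$, the error $\|x_n^{\pi'}-x^*\|$ is*

- *(a) $O(\beta_n^{\nu/(4-2\nu)})$ in general;*
- *(b) $O(\beta_n^{\nu/2})$ if the problem is potential;*
- *(c) $O(\beta_n^{\nu/2})$ if the problem is affine;*
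- *(d) $O(\beta_n^{\nu'})$ for every $\nu'\le\nu$ with $0<\nu'<1/2$, if the problem is affine and potential.*

*Proof.* If $T_j$ is surjective, then $\|T_j^*r\|\ge c\|r\|$ for all $r$, so $\tau_{n,j}\le2/c^2$.

Translate the arguments of $A_i,B_i,F$ by $x^*$ and that of $G_j$ by $T_jx^*$. We may thus assume that $x^*=0$. Put

$$g=-F0,\qquad M_i=A_i+B_i,\qquad E(p)=\sum_{i=1}^mE_{M_i}(p)+\sum_{j=1}^mE_{G_j}(T_jp).$$

Let $\chi=0$ if the problem is potential and $\chi=1$ otherwise. For $0<\mu\le1$, consider the following condition, which involves no pairing.

> $(S_\mu)$ For every $\vartheta>0$ there are $C_\vartheta,t_0>0$ such that
> $$\langle g,p\rangle\le\vartheta\|p\|^2+E(p)/t+C_\vartheta t^\mu\qquad(p\in\mathcal H,\ 0<t\le t_0).$$

We show that $(S_\mu)$ gives every pairing the rate $O(\beta_n^{\mu/2})$, and then derive $(S_\mu)$ from the run with pairing $\pi$. All estimates are for large $n$, with constants independent of $n$ and $p$. By (iv), it suffices to work with $w_n$ in place of $x_n$.

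**Step 1. Estimates for one iteration.** Take any pairing and put $D_n=\sum_ia_i(\|w_n\|^2-\|v_{n,i}\|^2)$. We claim that

$$\|y_n\|^2\le\|w_n\|^2-D_n,\qquad E(w_n)+\|w_n-y_n\|^2\le CD_n.\tag{5}$$

If the $\tau_{n,j}$ are bounded, we claim also that

$$\langle w_n-y_n,p\rangle\le C\big(D_n+E(p)+\chi\|w_n\|E(p)^{1/2}\big)\qquad(p\in\mathcal H).\tag{6}$$

The first inequality in (5) follows from convexity of $\|\cdot\|^2$. For the others, fix a block and drop the indices. Put $q=Tw-r$ and $h'=r/s$, so that $h'\in Gq$ and $\langle r,q\rangle\ge0$. Since $\langle T^*r,w\rangle=\|r\|^2+\langle r,q\rangle$, the vector $T^*r$ vanishes only if $r=0$. By (4),

$$\|w\|^2-\|z\|^2=\tau\big((2-\rho)\|r\|^2+2\langle r,q\rangle\big),\qquad\|w-z\|^2=\rho\tau\|r\|^2.$$

Moreover, $\tau\ge\rho/\|T\|^2$ if $r\ne0$. Hence (ii) gives

$$\|w-z\|^2+\|Tw-q\|^2+\|h'\|^2+\langle h',q\rangle\le C(\|w\|^2-\|z\|^2).\tag{7}$$

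Next, as in [17, 19], the vector $h=(z-v)/\lambda$ belongs to $Mu$, and

$$\|z\|^2-\|v\|^2=\|z-u\|^2-\|v-u\|^2+2\lambda\langle h,u\rangle.$$

Since $A_i$ is Lipschitz continuous, $\lambda_{n,i}$ decreases to a positive limit. Also, $\|v-u\|\le\gamma_i(\lambda_{n,i}/\lambda_{n+1,i})\|z-u\|$, and the coefficient tends to $\gamma_i<1$. Therefore

$$\|z-u\|^2+\|h\|^2+\langle h,u\rangle\le C(\|z\|^2-\|v\|^2).\tag{8}$$

The left sides of (7) and (8) are thus at most $CD_n$ in every block. Using $(u,h)$ and $(q,h')$ in Definition 2.2 bounds $E(w_n)$, and the identity $w-v=(w-z)+\lambda h$ bounds $\|w_n-y_n\|^2$. This proves (5).

For (6), write

$$\langle w-v,p\rangle=\tau s\langle h',Tp\rangle+\lambda\langle h,p\rangle.$$

Both coefficients are nonnegative and bounded, and $\|q\|+\|u\|\le C\|w\|$ by (7) and (8). Apply Lemma 2.3 to both terms and average over the blocks.

**Step 2. Condition $(S_\mu)$ gives a rate for every pairing.** The iterates are bounded, and $x\mapsto\langle Fx,x\rangle$ is Lipschitz continuous on bounded sets. By (5),

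$$2\beta_n|\langle Fy_n,y_n\rangle-\langle Fw_n,w_n\rangle|\le\tfrac12D_n+C\beta_n^2.$$

Expanding $\|y_n-\beta_nFy_n\|^2$ and using (iv) and (5), we obtain

$$\|w_{n+1}\|^2+\tfrac12D_n\le\|w_n\|^2-2\beta_n\langle Fw_n,w_n\rangle+C\beta_n^2.\tag{9}$$

Strong monotonicity then yields

$$\|w_{n+1}\|^2+\tfrac12D_n\le(1-2\delta\beta_n)\|w_n\|^2+2\beta_n\langle g,w_n\rangle+C\beta_n^2.\tag{10}$$

Assume $(S_\mu)$. Choose $\vartheta>0$ so that $2(\delta-\vartheta)$ exceeds the limit superior in (iii). By (5), there is a constant $K>0$ with $2E(w_n)/K\le D_n/4$. Taking $p=w_n$ and $t=K\beta_n$ in $(S_\mu)$ gives

$$\|w_{n+1}\|^2+\tfrac14D_n\le\big(1-2(\delta-\vartheta)\beta_n\big)\|w_n\|^2+C\beta_n^{1+\mu}.\tag{11}$$

By Lemma 2.4, $\|w_n\|=O(\beta_n^{\mu/2})$.

**Step 3. What one run reveals about $g$.** Consider now a run with bounded $\tau_{n,j}$ and $\|w_n\|=O(\beta_n^\nu)$. Put

$$\beta=\beta_n,\qquad I_n=\{k:\ n\le k<n+\lceil1/\beta\rceil\},\qquad\Delta_n=\sum_{k\in I_n}D_k.$$

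By (iii), $\beta/(1+2\delta)\le\beta_k\le\beta$ for $k\in I_n$. Thus $1/(1+2\delta)\le\sum_{k\in I_n}\beta_k\le2$. The last line of (3) can be written as

$$\beta_kg=(w_{k+1}-w_k)+(w_k-y_k)+\beta_k(Fy_k-F0)-(w_{k+1}-x_{k+1}).\tag{12}$$

Since $\|y_k\|\le\|w_k\|$, the last two terms have norm at most $C\beta_k\beta^\nu$. The first term telescopes when we sum over $I_n$. Hence

$$\langle g,p\rangle\le C\beta^\nu\|p\|+C\sum_{k\in I_n}\max\{\langle w_k-y_k,p\rangle,0\}.\tag{13}$$

Together with (6), this gives

$$\langle g,p\rangle\le C\big(\beta^\nu\|p\|+\Delta_n+E(p)/\beta+\chi\beta^{\nu-1}E(p)^{1/2}\big).\tag{14}$$

Summing (10) over $I_n$, we also have

$$\Delta_n\le C\beta^{2\nu}+C\beta+4\sum_{k\in I_n}\beta_k\langle g,w_k\rangle\le C\beta^\nu.\tag{15}$$

**Step 4. The four cases.** Since $\beta_n\to0$ and $\beta_{n+1}/\beta_n\to1$, every small $t>0$ satisfies $t\le\beta_n\le2t$ for some large $n$. We use this to pass from the sequence $\beta_n$ to a continuous parameter.

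(a) We have $\beta^{\nu-1}E(p)^{1/2}\le\beta^\nu+E(p)/\beta^{2-\nu}$ and $\beta^{2-\nu}\le\beta$. So (14) and (15) imply

$$\langle g,p\rangle\le\vartheta\|p\|^2+CE(p)/\beta^{2-\nu}+C_\vartheta\beta^\nu.$$

Choosing $n$ with $Ct\le\beta^{2-\nu}\le4Ct$ gives $(S_{\nu/(2-\nu)})$.

(b) Here $\chi=0$, so $\langle g,p\rangle\le\vartheta\|p\|^2+CE(p)/\beta+C_\vartheta\beta^\nu$. This gives $(S_\nu)$.

(c) Here $E(sp)=s^2E(p)$. Apply (6) to $sp$, divide by $s$, use $D_k\le\|w_k\|^2$, and take the infimum over $s>0$. The result is $\langle w_k-y_k,p\rangle\le C\|w_k\|E(p)^{1/2}$. By (13),

$$\langle g,p\rangle\le C\beta^\nu\big(\|p\|+E(p)^{1/2}/\beta\big)\le\vartheta\|p\|^2+E(p)/\beta^2+C_\vartheta\beta^{2\nu}.$$

Again $(S_\nu)$ holds.

(d) Replacing $\nu$ by $\nu'$, we may assume that $\nu<1/2$. Define

$$\psi(t)=\sup_{p\ne0}\frac{\langle g,p\rangle^2}{\|p\|^2+E(p)/t},\qquad\Gamma=\Delta_n+\beta^{2\nu}.$$

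The function $\psi$ is nondecreasing and bounded by $\|g\|^2$, and $\psi(2t)\le2\psi(t)$. By (14) with $\chi=0$, we have $\langle g,p\rangle\le C(\|p\|^2+E(p)/\beta+\Gamma)$. Replacing $p$ by $sp$ and optimizing over $s$ gives

$$\psi(\beta)\le C\Gamma.\tag{16}$$

Let $K\ge1$. The definition of $\psi(K\beta)$, the Cauchy–Schwarz inequality and (5) give

$$\sum_{k\in I_n}\beta_k\langle g,w_k\rangle
\le\psi(K\beta)^{1/2}\sum_{k\in I_n}\beta_k\Big(\|w_k\|^2+\frac{E(w_k)}{K\beta}\Big)^{1/2}
\le C\Big(\frac{\psi(K\beta)}K\Big)^{1/2}(K\beta^{2\nu}+\Gamma)^{1/2},$$

with $C$ independent of $K$. Insert this in the first inequality of (15). Since $\beta\le\beta^{2\nu}$, Young's inequality yields

$$\Gamma\le C\beta^{2\nu}+\tfrac12(K\beta^{2\nu}+\Gamma)+C\psi(K\beta)/K.$$

By (16), it follows that $\psi(t)\le C(Kt^{2\nu}+\psi(Kt)/K)$ for all small $t$ and all $K\ge1$. Lemma 2.5 gives $\psi(t)=O(t^{2\nu})$. Finally, for $0<\vartheta\le1$,

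$$\langle g,p\rangle\le\vartheta\big(\|p\|^2+E(p)/t\big)+\psi(t)/(4\vartheta),$$

so $(S_{2\nu})$ holds.

In each case, Step 2 applied to $\pi'$ completes the proof. $\square$

**Remark 3.2.** The two runs are connected only through $(S_\mu)$. They may therefore also have different starting points and different parameters satisfying (i)–(iv), with each rate measured by its own $\beta_n$. If $Fx^*\ne0$, then (12) rules out exponents $\nu>1$.

The next theorem shows that changing the pairing alone can produce the full loss of exponent.

**Theorem 3.3.** *Choose one of the four classes in Table 1 and $\nu\in(0,1]$, and let $\hat\nu$ be the corresponding entry. There is a problem in that class, on an infinite-dimensional separable space $\mathcal H=\mathcal K$, with $m=4$, $T_j=I$ and $Fx=x-g$, that has the following property. For a common starting point and the parameters*

$$a_i=\tfrac14,\quad\alpha_n=0,\quad\beta_n=\tfrac1{n+1},\quad\rho_{n,j}=s_{n,j}=\lambda_{1,i}=1,\quad\gamma_i=\tfrac12,$$

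*the transposition $(2\,3)$ and the identity satisfy*

$$\|x_n^{(2\,3)}-x^*\|\le Cn^{-\nu},\qquad\|x_n^{\mathrm{id}}-x^*\|\ge\frac{c\,n^{-\hat\nu}}{\log n}\qquad(n\ge3).$$

*Proof.* **The problem.** Regard $\mathcal H=\mathbb C\oplus\ell^2(\mathbb C^3)$ as a real Hilbert space. Write its points as $x=(\xi_0,(\xi_j,\eta_j,\zeta_j)_{j\ge1})$, and let $\mathbf i$ be the imaginary unit. Put $N_j=2^j$ and $b_j=N_j^{-1/2}$, and choose the remaining numbers as follows.

| Class | $\chi$ | $g_j$ | $\kappa_j$ | $R_j$ | $d_j$ |
|---|---|---|---|---|---|
| general | 1 | $1/j$ | $\frac12N_j^{\hat\nu-1/2}$ | $N_j^{-2\hat\nu}/(2j)$ | $R_j$ |
| potential | 0 | $1/j$ | $\frac12N_j^{\hat\nu-1/2}$ | $N_j^{-2\hat\nu}/(2j)$ | $R_j$ |
| affine | 1 | $N_j^{-\hat\nu}/j$ | $\frac12N_j^{-1/2}$ | $\infty$ | $g_j/2$ |
| both, $\nu<\frac12$ | 0 | $N_j^{-\hat\nu}/j$ | $\frac12N_j^{-1/2}$ | $\infty$ | $g_j/2$ |
| both, $\nu\ge\frac12$ | 0 | $1/j$ | $\frac12$ | $\infty$ | $g_j/N_j$ |

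In every row, $g_j\le1/j$ and $\kappa_j\le1/2$, and substitution gives

$$\min\{R_j,g_j\}^{1-\nu}\,(g_j\kappa_j^{\chi-2})^\nu\le4/j,\tag{17}$$

$$d_j\le\min\{R_j,g_j/2\},\qquad4N_j\kappa_j^2d_j\le g_j,\qquad d_j\kappa_jN_j^{1/2}\ge N_j^{-\hat\nu}/(4j).\tag{18}$$

For (17), note that the exponent of $N_j$ is $-2\hat\nu(1-\nu)+\nu(2-\chi)(\frac12-\hat\nu)$ in the first two rows and $-\hat\nu+\nu(2-\chi)/2$ in the next two. It vanishes by the definition of $\hat\nu$.

Let $\sigma_1=\sigma_2=1$ and $\sigma_3=\sigma_4=-1$. Let $V_2=\{0\}$, and let $V_i=\mathbb R$ for $i\ne2$. Define

$$C_i=\{x:\ \xi_0=0,\ \zeta_j=\sigma_ib_j\eta_j\text{ for all }j\ge1\},$$

$$Q_i=\{x:\ \xi_0\in V_i,\ |\xi_j|\le R_j\text{ and }\zeta_j=\sigma_i\kappa_j\xi_j\text{ for all }j\ge1\},$$

$$A_ix=\chi\,\mathbf i\,\big(\mathbf 1_{\{i=2\}}\xi_0,\ (\sigma_i\kappa_j\xi_j,0,0)_j\big).$$

Take $B_i=N_{C_i}$, $G_i=N_{Q_i}$, $g=(0,(g_j,0,0)_j)$ and $x_0=x_1=(1,0)$. Each $A_i$ is bounded and skew, hence monotone. The only common point of the sets $C_i$ and $Q_i$ is $0$, so $\Omega=\{0\}$. The problem is potential when $\chi=0$ and affine when all $R_j=\infty$.

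**The step sizes.** Here $z_{n,i}=P_{Q_{\pi(i)}}x_n$. At $n=1$, all $u_{1,i}$ vanish. All $A_iz_{1,i}$ vanish too, except that $A_2z_{1,2}=\mathbf ix_1$ when $\chi=1$ and $\pi=(2\,3)$. In that case $\lambda_{2,2}=1/2$. Every other $\lambda_{2,i}$ equals $1$.

The zeroth coordinate of $x_2$ has real part zero. Hence the zeroth coordinate of $z_{n,i}$ is zero for all $n\ge2$. Since $\kappa_j\le1/2$, rule (4) makes no further change to any $\lambda_{n,i}$.

**The recursion.** Fix $j\ge1$ and omit it from the notation, so that $g$ now stands for $g_j$. Suppose that the $j$-th component of $x_n$ is $(\xi,\eta,0)$. Let $p$ be the projection of $\xi/(1+\kappa^2)$ onto the disc of radius $R$ centered at $0$. The $j$-th components of $z_{n,i}$ and $v_{n,i}$ are

$$(p,\ \eta,\ \sigma_{\pi(i)}\kappa p)\quad\text{and}\quad\big((1-\chi\mathbf i\lambda_{n,i}\sigma_i\kappa-\chi\lambda_{n,i}^2\kappa^2)p,\ \eta_i',\ \sigma_ib\eta_i'\big),$$

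where $\eta_i'=(\eta+\sigma_i\sigma_{\pi(i)}b\kappa p)/(1+b^2)$. The third coordinates of the $v_{n,i}$ average to zero.

By induction, the $j$-th component of $nx_n$ is therefore $(X_n,Y_n,0)$, where $X_1=Y_1=0$ and

$$X_{n+1}=\theta Z_n+g,\qquad Y_{n+1}=\frac{Y_n+\omega b\kappa Z_n}{1+b^2}.\tag{19}$$

Here $Z_n$ is the projection of $X_n/(1+\kappa^2)$ onto the disc of radius $nR$, and

$$(\omega,\theta)=\begin{cases}(1,\ 1-\chi\kappa^2),&\pi=\mathrm{id},\\[2pt] \big(0,\ 1+\chi(\mathbf i\kappa/8-13\kappa^2/16)\big),&\pi=(2\,3).\end{cases}$$

These values may also be used at $n=1$, because $Z_1=0$. In both cases $|\theta|\le1$.

**The transposition.** Now $Y_n=0$, and (19) gives $|X_n|\le(n-1)\min\{R,g\}+g$. Put

$$X^*=\frac{g(1+\kappa^2)}{1+\kappa^2-\theta},\qquad\text{so that}\quad|X^*|\le10g\kappa^{\chi-2}.$$

Let $n_1\ge1$ be the first integer with $n_1R>|X^*|$. For $n\le n_1$ we have $|X_n|\le|X^*|+g$. For $n\ge n_1$, the map $X_n\mapsto X_{n+1}$ is nonexpansive and fixes $X^*$. Thus $|X_n|\le3|X^*|+g$ for all $n$. By (17),

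$$\frac{|X_n|}n\le\frac gn+\min\Big\{R,\ g,\ \frac{30g\kappa^{\chi-2}}n\Big\}\le\frac{121}{j\,n^\nu}.$$

Summing the squares over $j$ proves the upper bound.

**The identity.** Now $X_n,Y_n,Z_n$ are nonnegative real numbers, and

$$Z_{n+1}=\min\Big\{(n+1)R,\ \frac{\theta Z_n+g}{1+\kappa^2}\Big\},\qquad\theta\ge1-\kappa^2.$$

By (18), $g\ge d+2n\kappa^2d$ for $n\le N$. Induction gives $Z_n\ge(n-1)d$ in this range. Since $(1+b^2)^N\le e$, it follows from (19) that

$$Y_n\ge\frac{b\kappa d\,(n-1)(n-2)}{2e}\qquad(n\le N).$$

Given $n\ge3$, take $j=\lceil\log_2n\rceil$, so that $N/2<n\le N$. Then $\|x_n\|\ge Y_n/n\ge d\kappa N^{1/2}/(18e)$. The last inequality in (18) gives the lower bound. $\square$

**Remark 3.4.** The pairing acts in two ways in these examples. It decides whether the displacements caused by the range constraints cancel or accumulate in the weakly constrained coordinates $\eta_j$. When $\chi=1$, it also changes a learned step size, and with it the cancellation of the skew operators. All the examples are multiple-set split variational inequality problems in the sense of [6].

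## 4. Application

### 4.1. Bilevel programming problem

Let $F=\nabla\Phi$, where $\Phi$ is $\delta$-strongly convex with an $l$-Lipschitz gradient. A potential problem (2) then asks for the minimizer of $\Phi$ over the solution set of a split minimization problem. By Theorem 3.3, the pairing can halve the exponent for the iterates. The mean objective error behaves differently.

**Theorem 4.1.** *Let the problem be potential, with $F=\nabla\Phi$ as above and all $T_j$ surjective. Assume (i), (ii) and (iv), and let $\beta_n=b/(n+b)$ with $b\ge1/\delta$. For $0<\mu<1$ and any pairing $\pi$, the estimate*

$$\frac1n\sum_{k=1}^n|\Phi(x_k^\pi)-\Phi(x^*)|=O(n^{-\mu})\tag{20}$$

*is equivalent to $(S_\mu)$. In particular, it holds for all pairings or for none.*

*Proof.* Condition (iii) holds, and we keep the notation of the proof of Theorem 3.1. Put $\phi_k=|\Phi(w_k)-\Phi(0)|$. By (iv), this differs from the summand in (20) by $O(k^{-2})$.

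Assume (20). Strong convexity gives $\langle Fw_k,w_k\rangle\ge\frac\delta2\|w_k\|^2-\phi_k$. Insert this in (9) and multiply by $k+b$:

$$(k+b)\big(\|w_{k+1}\|^2+\tfrac12D_k\big)\le(k+b-1)\|w_k\|^2+2b\phi_k+C/k.$$

Summing from a fixed large index $n_0$ yields

$$n\|w_{n+1}\|^2+\sum_{k=n_0}^nkD_k=O(n^{1-\mu}).$$

Since $I_n\subset[n,Cn]$, both $\|w_n\|^2$ and $\Delta_n$ are $O(\beta_n^\mu)$. Inequality (14), with $\nu=\mu/2$ and $\chi=0$, now gives $(S_\mu)$.

Conversely, assume $(S_\mu)$, and let all sums run over $n\le k<2n$. Step 2 gives $\|w_n\|^2=O(n^{-\mu})$, and then (11) gives $\sum D_k=O(n^{-\mu})$. By (5) and $(S_\mu)$ with $t=\beta_k$,

$$\sum\beta_k\max\{\langle g,w_k\rangle,0\}=O(n^{-\mu}).$$

On the other hand, (10) gives $2\sum\beta_k\langle g,w_k\rangle\ge-\|w_n\|^2-C/n$. Hence $\sum|\langle g,w_k\rangle|=O(n^{1-\mu})$. Since $\phi_k\le|\langle g,w_k\rangle|+\frac l2\|w_k\|^2$, we obtain $\sum\phi_k=O(n^{1-\mu})$. Adding over dyadic intervals proves (20). $\square$

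### 4.2. Multiple-set split feasibility problem

Take $A_i=0$, $B_i=N_{C_i}$ and $G_j=N_{Q_j}$ for closed convex sets $C_i$ and $Q_j$. This problem is potential. Under (i)–(iv) and for surjective $T_j$, a change of pairing can therefore at worst halve an exponent $\nu\le1$, and Theorem 3.3 shows that this occurs. A single nonsurjective operator is enough to destroy any such bound.

**Theorem 4.2.** *For every integer $k\ge2$ there is a multiple-set split feasibility problem with $\mathcal H=\mathcal K=\mathbb R^3$, $m=5$, $T_1=\dots=T_4=I$ and $T_5$ of rank two that has the following property. With $Fx=x-(1,0,0)$, $x_0=x_1=0$, $a_i=1/5$, $\alpha_n=0$, $\rho_{n,j}=1$ and $\beta_n=1/(n+1)$,*

$$\|x_n^{(2\,3)}-x^*\|\le\frac{5k}n,\qquad\|x_n^{\mathrm{id}}-x^*\|\ge\tfrac14n^{-1/(2k-1)}\qquad(n\ge3).$$

*Proof.* Use coordinates $(\xi,\eta,\zeta)$, and let $\sigma_1,\dots,\sigma_4$ be as before. Put $f(\xi)=|\xi|^k/k$ and $K=10\cdot4^k$. Define

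$$C_i=\{\zeta=\sigma_i\eta\},\qquad Q_i=\{\sigma_i\zeta\ge f(\xi)\}\qquad(i\le4),$$

$$C_5=\mathbb R^3,\qquad Q_5=\{\eta=0,\ \zeta\ge f(\xi)\},\qquad T_5(\xi,\eta,\zeta)=(\xi,K\eta,0).$$

Then $\Omega=\{0\}$ and $x_2=(\frac12,0,0)$.

Suppose that $x_n=(\xi,\eta,0)$ with $0<\xi\le1$. Let $(p,s)$ be the projection of $(\xi,0)$ onto the epigraph of $f$, and put $d=\xi-p$. Then $s=p^k/k$ and $d=p^{2k-1}/k$. In particular, $0<d\le s$, $\xi/2\le p\le\xi$, and $p$ increases with $\xi$. The residual of the fifth block is $(d,K\eta,-s)$, so its step is

$$\tau=\frac{d^2+s^2+K^2\eta^2}{d^2+K^4\eta^2}.$$

With $\omega=1$ for the identity and $\omega=0$ for the transposition, averaging gives

$$y_n=\Big(p+\frac{(1-\tau)d}5,\ \ \frac{2(\eta+\omega s)+(1-K^2\tau)\eta}5,\ \ 0\Big).$$

If $\eta=0$, then $(1-\tau)d=-p/k$, and hence

$$y_n=\big((1-\tfrac1{5k})p,\ \tfrac25\omega s,\ 0\big).\tag{21}$$

We now attach the subscript $n$ to these quantities. For the transposition, (21) gives $\eta_n=0$ for all $n$ and

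$$0<(n+1)\xi_{n+1}\le(1-\tfrac1{5k})n\xi_n+1.$$

Hence $n\xi_n\le5k$.

For the identity, suppose that $K\eta\ge s$. Then $K^2\tau\le1+2s^2/(K^2\eta^2)\le3$. Consequently $\tau\le1$ and $(1-K^2\tau)\eta\ge-2s/K\ge-s$. The first coordinate of $y_n$ thus lies in $[p,\xi]$, and the second is at least $s/5$.

If $n\ge2$, $\xi_n\ge1/n$, and either $\eta_n=0$ or $K\eta_n\ge s_n$, we conclude from this and (21) that

$$\frac1{n+1}\le\xi_{n+1}\le\min\{1,2\xi_n\},\qquad\eta_{n+1}\ge\frac{s_n}{10}.$$

It follows that $p_{n+1}\le4p_n$, and so $s_{n+1}\le4^ks_n\le K\eta_{n+1}$. Starting from $x_2$, induction gives $K\eta_n\ge s_n$ for all $n\ge3$. Therefore

$$\xi_{n+1}\ge\frac{np_n+1}{n+1}\qquad(n\ge3).$$

Put $t_n=\frac14n^{-1/(2k-1)}$. We have $\xi_3\ge1/3\ge t_3$. If $\xi_n\ge t_n$, monotonicity of $p$ gives $p_n\ge t_n-t_n^{2k-1}\ge t_n-1/(4n)$. Hence

$$\xi_{n+1}\ge\frac{nt_n+3/4}{n+1}\ge t_n\ge t_{n+1},$$

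which proves the lower bound. $\square$

## References

[1] C. Badea, D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory **205** (2016), 133–148.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[3] H. Berens, G.G. Lorentz, *Inverse theorems for Bernstein polynomials*, Indiana Univ. Math. J. **21** (1972), 693–708.

[4] Y. Censor, T. Elfving, G.T. Herman, *Averaging strings of sequential iterations for convex feasibility problems*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam (2001), 101–113.

[5] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071–2084.

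[6] Y. Censor, A. Gibali, S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms **59** (2012), 301–323.

[7] K.L. Chung, *On a stochastic approximation method*, Ann. Math. Statist. **25** (1954), 463–483.

[8] M. Eslamian, *Variational inequality problem over the solution set of split monotone variational inclusion problem with application to bilevel programming problem*, Filomat **37** (2023).

[9] J. Flemming, B. Hofmann, P. Mathé, *Sharp converse results for the regularization error using distance functions*, Inverse Problems **27** (2011), 025006.

[10] A. Gibali, D.V. Thong, *Tseng type methods for solving inclusion problems and its applications*, Calcolo **55** (2018), Article 49.

[11] B. Hofmann, B. Kaltenbacher, C. Pöschl, O. Scherzer, *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators*, Inverse Problems **23** (2007), 987–1010.

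[12] T. Kato, *Fractional powers of dissipative operators*, J. Math. Soc. Japan **13** (1961), 246–274.

[13] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems **28** (2012), 085004.

[14] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl. **150** (2011), 275–283.

[15] A. Neubauer, *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*, SIAM J. Numer. Anal. **34** (1997), 517–527.

[16] S. Reich, R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, Numer. Algorithms **94** (2023), 1217–1242.

[17] M.V. Solodov, B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[18] R. Sun, Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program. **185** (2021), 487–520.

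[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[20] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam (2001), 473–504.
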